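# Counting Decisions: The Sample Complexity of Off-Policy Termination in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Long options are expected to make learning easier, while short options give better policies. Off-policy termination tries to have both, by separating the termination condition that generates the data from the one that defines the solution. We determine its cost in samples, up to logarithmic factors, in two tabular settings. The cost is that of policy evaluation multiplied by the number of decisions in the *target*. If the target charges a small margin for changing option, only the number $k$ of switches made by an optimal policy counts.

In a discounted MDP with horizon $H$, we take one trajectory of any fixed irreducible behavior, with smallest stationary probability $\nu_{\min}$. After a burn-in, the one-step form of Q($\beta$) learns $\varepsilon$-accurate values in $\tilde O(H^3(1+\beta H)/(\nu_{\min}\varepsilon^2))$ steps. The margin reduces this to $\tilde O(H^3(1+k)/(\nu_{\min}\varepsilon^2))$, even when $\beta=1$. The dependence on $H,\beta,k,\varepsilon$ is tight for these updates with constant step sizes.

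In time-inhomogeneous episodic MDPs with total reward at most one and a generative model, the law holds for all algorithms. The minimax sample complexity is $\tilde\Theta((1+\beta H)/\varepsilon^2)$ per state-option pair, and $\tilde\Theta((1+k)/\varepsilon^2)$ against policies with $k\le\beta H/16$ switches.

## 1. Introduction

An agent that commits to options (Sutton, Precup, and Singh 1999) makes fewer decisions, and one expects it to need less data. It also loses value whenever it should have changed course sooner. Harutyunyan et al. (2018) proposed to escape this dilemma by running options with a *behavior* termination condition $\zeta$ while learning the values of a *target* condition $\beta$. They analyzed the expected update of their algorithm, Q($\beta$). That analysis leaves a statistical question open: can one learn the solution for short options from the amount of data that long options need?

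The question is already delicate at its endpoints. For horizon $H$, evaluating a policy by temporal differences takes about $H^3/\varepsilon^2$ samples per state, while Q-learning takes $H^4/\varepsilon^2$ per state-action pair (Li et al. 2024). We show that the extra factor counts decisions, and that it can be reduced without giving up optimality.

1. **The target sets the cost.** On one trajectory of a fixed irreducible behavior, the one-step form of Q($\beta$) pays the expected discounted number of target terminations in place of the extra $H$. The behavior enters only through its coverage (Theorem 1). For constant step sizes this is tight, for every behavior duration up to $H$ (Theorem 2).
2. **Only switches need to be paid for.** With a suitable margin, the same update pays only for the switches that an optimal policy makes. It thus learns the values of freely interruptible options at the rate of long ones. A soft version pays the relative entropy between an optimal policy and a given prior.
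3. **In episodic problems the law is information-theoretic.** For time-inhomogeneous MDPs in which every pair can be sampled, we bound the loss of the learned policy (Theorem 3) and give a matching lower bound for all algorithms (Theorem 4). When an optimal policy switches a bounded number of times, the cost is a factor $\tilde\Omega(H)$ below the minimax rate for general MDPs.

The upper bounds rest on one inequality for exponential moments. Combined with an excursion argument, it compares the random iterates on a Markov trajectory with a deterministic Bellman equation.

Our online results concern value estimates and the update without traces. We do not settle online convergence of Q($\beta$) with traces.

We first fix notation and introduce the penalized termination operator. We then state the algorithm and the four theorems, and discuss earlier work. All proofs are in the appendix.

## 2. Framework and notation

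Let $\mathcal S$ be a finite state set, and let $\mathcal O$ be a set of $m\ge2$ Markov options, each available everywhere. Repeating a primitive action is one such option. Put $\mathcal X=\mathcal S\times\mathcal O$.

Running $o$ for one step from $s$ gives a reward $R\in[0,1]$ and a state $S'$, whose joint law depends only on $x=(s,o)$. Write
$$r(x)=\mathbb E_xR,\qquad (Pf)(s,o)=\mathbb E_{(s,o)}f(S',o).$$
The discount is $\gamma<1$, and $H=1/(1-\gamma)$. Norms are maximum norms, and inequalities between vectors hold entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Options

A target termination condition is a function $\beta:\mathcal X\to[0,1]$. On arrival in $s$, the running option $o$ terminates with probability $\beta(s,o)$. A policy over options then draws the next option from $\mu(\cdot|s,o)$, and may choose $o$ again. Define
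$$(L^\mu q)(s,o)=(1-\beta(s,o))\,q(s,o)+\beta(s,o)\sum_{o'}\mu(o'|s,o)\,q(s,o'),\qquad Lq=\max_\mu L^\mu q .$$
The value of $\mu$ and the optimal value solve
$$q^\mu=r+\gamma PL^\mu q^\mu,\qquad q^*_\beta=r+\gamma PLq^*_\beta .$$
If $\beta\equiv1$ and the options are the primitive actions, $q^*_\beta$ is the usual optimal Q-function.

### 2.2 Counting decisions

Suppose a charge $g(s,o)\ge0$ is paid on each arrival in $s$ with $o$ running. Its expected discounted total under $\mu$ is
$$A^\mu g=\sum_{t\ge0}(\gamma L^\mu P)^tg .$$
We use three such totals.

- The number of **decisions** is $N=\max_\mu\|A^\mu\beta\|$. For constant $\beta$ it equals $\beta H$.
- The number of **switches** $k(\mu)$ is $\|A^\mu g\|$ for $g(s,o)=\beta(s,o)(1-\mu(o|s,o))$.
- The **information** $I(\mu)$, relative to a fixed prior policy $\mu_0$ of full support, is $\|A^\mu g\|$ for $g(x)=\beta(x)\,\mathrm{KL}(\mu(\cdot|x)\,\|\,\mu_0(\cdot|x))$.

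Always $k(\mu)\le N\le H$. A policy that may interrupt at every step has $N=H$, yet it may switch only a few times.

## 3. The penalized termination operator

Each maximum over noisy estimates adds some overestimation. To control it, we allow a penalty on the choice made at termination. For each $x$, let $\Omega_x$ be a continuous function of a distribution $u$ on $\mathcal O$, with minimum zero. For $x=(s,o)$, define
$$(Fq)(x)=(1-\beta(x))\,q(x)+\beta(x)\max_u\Big\{\sum_{o'}u(o')q(s,o')-\Omega_x(u)\Big\}.\tag{1}$$
The operator $F$ is monotone, commutes with adding constants, and satisfies $F0=0$.

Fix $\lambda>0$. We say that the penalty has *slack* $\kappa$ if, for every $x$, some distribution $u_x$ satisfies
$$\mathrm{KL}(u\|u_x)\le\lambda\,\Omega_x(u)+\kappa\quad\text{for all }u.\tag{2}$$
We consider three rules.

| Rule | Penalty $\Omega_{s,o}(u)$ | Slack $\kappa$ | Budget of $\mu$ |
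|---|---|---|---|
| Plain | $0$ | $\log m$ | $N\log m$ |
| Margin | $\eta\,(1-u(o))$, with $\eta=\log(mH)/\lambda$ | $1/H$ | $1+k(\mu)\log(mH)$ |
| Soft | $\lambda^{-1}\mathrm{KL}(u\,\Vert\,\mu_0(\cdot\mid s,o))$ | $0$ | $I(\mu)$ |

The plain rule has $F=L$. The margin rule reads
$$(Fq)(s,o)=q(s,o)+\beta(s,o)\Big(\max_{o'}q(s,o')-q(s,o)-\eta\Big)^+ .\tag{3}$$

Write $g^\mu(x)=\beta(x)\,\Omega_x(\mu(\cdot|x))$, so that $Fq=\max_\mu(L^\mu q-g^\mu)$. In each row of the table, any number $D$ that is at least the budget satisfies
$$\kappa N\le D,\qquad\lambda\|A^\mu g^\mu\|\le D.\tag{4}$$
The first quantity will bound overestimation, and the second the value given up to the penalty.

We measure a bounded random variable by its entropic risk,
$$\rho(Z)=\lambda^{-1}\log\mathbb E e^{\lambda Z},$$
applied entrywise to vectors. This functional is monotone, commutes with adding constants, and is convex by Hölder's inequality. Moreover, $\rho(Z)\ge\mathbb EZ$ and $\Pr(Z>\rho(Z)+\ell/\lambda)\le e^{-\ell}$.

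**Proposition 1.** *The three rules have the stated slacks. If the penalty has slack $\kappa$, every bounded random Q-function satisfies*
$$\rho(Fq)\le L\rho(q)+\beta\kappa/\lambda .$$

No independence between the entries of $q$ is required. The extra charge is incurred only where the target terminates.

## 4. Off-policy termination from one trajectory

The behavior has its own termination condition $\zeta$ and its own policy over options $\mu^b$, both fixed. The pairs $X_t=(S_t,O_t)$ then form a Markov chain, which we assume irreducible on $\mathcal X$.

Let $K$ be its transition matrix and $\nu$ its stationary law. With $\tau_x=\min\{t\ge1:X_t=x\}$, put
$$\nu_{\min}=\min_x\nu(x),\qquad t_{\rm hit}=\max_{x,y}\mathbb E_y\tau_x .$$

> **Algorithm 1: One-step Q($\beta$) with a penalty**
>
> **Given:** the operator $F$, a step size $\alpha\in(0,1]$, and $q_0\in[0,H]^{\mathcal X}$.
>
> For $t=0,1,\dots$:
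> 1. Run $O_t$ for one step and observe $R_{t+1},S_{t+1}$.
> 2. Set $q_{t+1}(X_t)=(1-\alpha)q_t(X_t)+\alpha\big(R_{t+1}+\gamma(Fq_t)(S_{t+1},O_t)\big)$. Leave the other entries unchanged.
> 3. With probability $\zeta(S_{t+1},O_t)$, draw $O_{t+1}$ from $\mu^b(\cdot|S_{t+1},O_t)$. Otherwise keep $O_{t+1}=O_t$.

### Relationship with Q($\beta$) and intra-option learning

With the plain rule, step 2 uses the temporal difference error of Q($\beta$) for a greedy policy, without the trace. It is also the intra-option Q-learning update for $\beta$, applied to data generated by $\zeta$. For $\beta\equiv0$ it is TD(0), and for $\beta\equiv1$ it is Q-learning. The algorithm stores one table and uses each transition once.

## 5. Analysis

### 5.1 Online control

**Theorem 1 (Online control).** *Let the behavior chain be irreducible, with any initial law. Fix $\beta$, one of the three rules, a policy $\mu$, and a number $D$ at least the budget of $\mu$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, run Algorithm 1 with*
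$$\ell=\log\frac4{\delta\nu_{\min}^2},\qquad\lambda=\frac{4(D+\ell)}\varepsilon,\qquad\alpha=\frac{\varepsilon^2}{64H^2(D+\ell)} .$$
*For any*
$$T\ge C\log\frac{4H}\varepsilon\left[\frac{H^3(D+\ell)}{\nu_{\min}\,\varepsilon^2}+H\,t_{\rm hit}\log\frac{4H}{\varepsilon\delta\nu_{\min}}\right],$$
*with probability at least $1-\delta$,*
$$q^\mu-\varepsilon\le q_T\le q^*_\beta+\varepsilon .$$

Take $\mu=\mu^*$ optimal. Then $\|q_T-q^*_\beta\|\le\varepsilon$, where $q_\beta^*$ is the *unpenalized* optimum. Up to logarithms, the leading term is $H^3/(\nu_{\min}\varepsilon^2)$ multiplied by
$$1+N\ \ \text{(plain)},\qquad1+k(\mu^*)\ \ \text{(margin)},\qquad1+I(\mu^*)\ \ \text{(soft)}.$$

For example, suppose an optimal policy for $\beta\equiv1$ switches a bounded number of times. The margin rule learns its values at the $H^3$ rate that the plain rule attains for options of length $H$.

The theorem also refines the bound for ordinary Q-learning. The term $\ell$, which carries the confidence level and the union bound over states, multiplies $H^3$ and not $H^4$.

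### 5.2 Tightness

Consider two states, $0$ and $1$, with reward equal to the state. There are two identical options, under which the state flips with probability $1/(2H)$ at each step. The behavior has constant $\zeta$, chooses options uniformly, and starts in stationarity. For $\zeta\ge1/H$ we have $\nu_{\min}=1/4$ and $t_{\rm hit}=O(H)$.

**Theorem 2 (Long behavior options do not remove the cost).** *In this MDP let $H\ge2$, $\zeta\in[1/H,1]$ and $0<\varepsilon\le c$. Run Algorithm 1 with the operator (3), for any constant $\beta\in[0,1]$, any $\eta\ge0$ and any constant step size. If $\mathbb E\|q_T-q^*_\beta\|\le\varepsilon$ for both $q_0\equiv0$ and $q_0\equiv H$, then*
$$T\ge\frac{cH^3}{\varepsilon^2}\Big(1+\min\{\beta H,\ \varepsilon/\eta\}\Big),$$
*where $\varepsilon/0=\infty$.*

For $\eta=0$ this matches the bound for the plain rule. The margin that Theorem 1 prescribes for $k\le\beta H$ switches has $\varepsilon/\eta\ge4k$, so that bound is matched as well.

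An optimal policy in this MDP need never switch. At $\beta=1$, therefore, the margin rule tuned for $k=0$ is faster than Q-learning by a factor of $H$, up to logarithms.

### 5.3 Option duration and minimax sample complexity

Theorem 2 concerns one family of updates. In discounted MDPs, variance reduction attains $H^3$ even for $\beta\equiv1$ (Wainwright 2019; Li et al. 2022). In episodic problems, we now show, no algorithm avoids the cost of decisions.

The episodic setting is as follows.

- The states form $H$ layers, and each step moves to the next layer. We take $\gamma=1$, and $P=0$ on the last layer.
- Rewards are nonnegative and sum to at most one along every possible trajectory from every state.
- An episode starts with an arrival $X_0$ in the first layer, drawn from a fixed law. We set $\beta=1$ on that layer, so the first option is chosen freely.

Write $J(\mu)=\mathbb E(L^\mu q^\mu)(X_0)$. In the definitions of $N,k,I$ and in (4), replace the maximum over arrivals by the average over $X_0$.

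Suppose we have $n$ outcomes $(R_i,S_i')$ for each pair, all independent. A generative model provides such data. So does any behavior that almost surely visits every pair $n$ times over repeated episodes, if we keep the first $n$ outcomes at each pair. Going backward through the layers, set
$$\hat q(s,o)=\frac1n\sum_{i=1}^n\big(R_i+(F\hat q)(S'_i,o)\big),$$
and let $\hat\mu$ attain the maximum in (1) for $\hat q$.

**Theorem 3 (Episodic control).** *Let $n$ be even. Fix $\beta$, one of the three rules, a policy $\mu$, and a number $D>0$ at least the budget of $\mu$. With $\lambda=\sqrt{Dn/6}$,*
$$J(\mu)-\mathbb EJ(\hat\mu)\le10\sqrt{D/n}.$$

The bound does not depend on the number of states. For the margin rule, it depends on the horizon only through $k(\mu)$ and a logarithm.

**Theorem 4 (Lower bound for all algorithms).** *Let each layer have $S+1\ge2$ states, and let $\beta$ be constant after the first layer. Let $k$ be an integer with $0\le k\le\beta H/16$, and let $0<\varepsilon\le1/180$. Suppose a learner samples at most*
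$$c\,SmH\,(k+1)/\varepsilon^2$$
*transitions, from adaptively chosen pairs, and outputs a possibly history-dependent policy $\hat\mu$. Then for some episodic MDP there is a policy $\mu$, switching at most $k$ times after its first choice, with $J(\mu)-\mathbb EJ(\hat\mu)>\varepsilon$. If $\beta=1$, this $\mu$ is optimal.*

Since $|\mathcal X|=(S+1)mH$, Theorems 3 and 4 determine the minimax number of transitions up to a factor $O(\log(mH))$:

| Goal | Transitions |
|---|---|
| The optimum for constant termination probability $\beta$ | $\lvert\mathcal X\rvert(1+\beta H)/\varepsilon^2$ |
| The optimum for $\beta=1$, when it switches at most $k\le H/16$ times | $\lvert\mathcal X\rvert(1+k)/\varepsilon^2$ |

The first row holds for learners with any behavior terminations and any traces. The second row says that switching $k$ times at states of one's choice costs the same, up to a logarithm, as being offered $k$ decisions at random times.

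## 6. Related work

Li et al. (2024) proved the tight $H^4$ rate for Q-learning, including on a Markov trajectory. Our example in Theorem 2 adapts their use of identical actions. Peng (2026) obtained near-minimax rates for TD learning from Markovian data. These results correspond to the endpoints $\beta\equiv1$ and $\beta\equiv0$ of the plain rule. In time-inhomogeneous episodic problems, evaluation and control are known to differ by a factor of $H$ (Yin and Wang 2020; Yin, Bai, and Wang 2021). Theorems 3 and 4 identify that factor as a count of decisions.

For options with given terminations, Fruit and Lazaric (2017) study regret, and Saha et al. (2026) give finite-sample bounds for average-reward Q-learning. Metelli et al. (2020) study the tradeoff between action persistence and batch learning. In these works the learned policy keeps its commitments, whereas the margin rule competes with freely interrupted options.

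The penalties themselves are not new. The margin is the deliberation cost of Harb et al. (2018), and is related to the time regularization of Mann, Mankowitz, and Mannor (2014). The soft rule is the backup of Fox, Pakman, and Tishby (2016), who introduced it to reduce overestimation. Our contribution is the sample complexity that these rules achieve.

O'Donoghue (2021) propagates exponential moments through a soft maximum to bound posterior values in Bayesian reinforcement learning, and Proposition 1 uses the same inequality. We apply it to the sampling noise of the iterates. The pairing step in Theorem 3 goes back to Hoeffding (1963), and the change of measure in Theorem 4 follows Auer et al. (2002).

## 7. Discussion

In our bounds, the two termination conditions have separate roles. The behavior determines coverage, and the target determines how much overestimation has to be averaged away. Shortening the target is costly unless unnecessary switches are discouraged.

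**Unknown number of switches.** Several margins can be learned from the same trajectory. Fix $\alpha$, and run one copy of the margin rule for each $D_j=2^j$, $j\ge0$, such that $\varepsilon_j=8H\sqrt{\alpha(D_j+\ell)}\le1$. A policy that never switches has budget one, so the upper bound of Theorem 1 applies to every copy. Once $T$ is large enough for all copies, $\max_j(q_T^{(j)}-\varepsilon_j)$ is within $2\varepsilon_i$ of $q^*_\beta$ for every copy $i$ whose $D_i$ covers the budget of $\mu^*$. The failure probability is at most $\delta$ per copy.

**Traces and adaptive behavior.** Greedy traces break the monotonicity used in Theorem 1. A behavior that depends on $q_t$ breaks its Markov argument. Both cases are outside our online results, as is a guarantee at the same rate for the greedy policy of $q_T$.

**Exploration.** We assume coverage and do not bound the cost of obtaining it. Long behavior options may help here, and the upper bounds leave them free to be chosen for that purpose.

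## References

- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Burkholder, D. 1973. Distribution function inequalities for martingales. *Annals of Probability*.
- Fox, R.; Pakman, A.; and Tishby, N. 2016. Taming the noise in reinforcement learning via soft updates. *UAI*.
- Fruit, R., and Lazaric, A. 2017. Exploration–exploitation in MDPs with options. *AISTATS*.
- Harb, J.; Bacon, P.-L.; Klissarov, M.; and Precup, D. 2018. When waiting is not an option: Learning options with a deliberation cost. *AAAI*.
- Harutyunyan, A.; Vrancx, P.; Bacon, P.-L.; Precup, D.; and Nowé, A. 2018. Learning with options that terminate off-policy. *AAAI*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*.
- Li, G.; Cai, C.; Chen, Y.; Wei, Y.; and Chi, Y. 2024. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*.
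- Li, G.; Wei, Y.; Chi, Y.; Gu, Y.; and Chen, Y. 2022. Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *IEEE Transactions on Information Theory*.
- Mann, T.; Mankowitz, D.; and Mannor, S. 2014. Time-regularized interrupting options. *ICML*.
- Metelli, A. M.; Mazzolini, F.; Bisi, L.; Sabbioni, L.; and Restelli, M. 2020. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*.
- O'Donoghue, B. 2021. Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*.
- Peng, Y. 2026. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- Saha, K.; Deb, A.; Jonsson, A.; and Basu, D. 2026. Non-asymptotic convergence of average-reward Q-learning with options. arXiv:2610.20347.
- Sutton, R.; Precup, D.; and Singh, S. 1999. Between MDPs and semi-MDPs. *Artificial Intelligence*.
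- Wainwright, M. 2019. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- Yin, M.; Bai, Y.; and Wang, Y.-X. 2021. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.
- Yin, M., and Wang, Y.-X. 2020. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.

## Appendix A. Proof of Proposition 1

For the plain rule take $u_x$ uniform, and for the soft rule take $u_x=\mu_0(\cdot|x)$. For the margin rule take $u_x(o')\propto e^{-\lambda\eta\mathbf 1\{o'\ne o\}}$. Then
$$\mathrm{KL}(u\|u_x)\le-\sum_{o'}u(o')\log u_x(o')=\lambda\eta(1-u(o))+\log\big(1+(m-1)e^{-\lambda\eta}\big),$$
and the last term is at most $1/H$.

By (2) and the Gibbs variational formula, the maximum in (1) is at most
$$\frac\kappa\lambda+\frac1\lambda\log\sum_{o'}u_x(o')e^{\lambda q(s,o')} .$$
The risk of this expression is
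$$\frac\kappa\lambda+\frac1\lambda\log\sum_{o'}u_x(o')e^{\lambda\rho(q(s,o'))}\le\frac\kappa\lambda+\max_{o'}\rho(q(s,o')).$$
Convexity of $\rho$, applied to the two terms of (1), finishes the proof. ∎

## Appendix B. Proof of Theorem 1

One lemma handles both directions of the error. Let $\mathcal M$ be either the set of all policies or a single policy, and put $\hat L=\max_{\mu\in\mathcal M}L^\mu$.

**Lemma 1.** *Let $g\ge0$ satisfy $\|A^\mu g\|\le a\le1$ for all $\mu\in\mathcal M$. Let $G$ be a continuous operator such that*
$$\rho(Gz)\le\hat L\rho(z)+g\tag{5}$$
*for every bounded random vector $z$, on any probability space. Let the behavior chain be stationary. Let $z_t$ follow Algorithm 1 with $G$ in place of $F$, from $z_0=0$. If $v=r+\gamma P\hat Lv$, then for all $t$,*
$$\rho(z_t)\le v+a+4(\lambda+1)\alpha H^2 .$$

*Proof.* **Step 1: a deterministic bound.** Let $\bar v=r+\gamma P(g+\hat L\bar v)$, and let $\mu\in\mathcal M$ attain $\hat L\bar v$. Then
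$$0\le\bar v=q^\mu+\gamma PA^\mu g\le v+a,\qquad g+\hat L\bar v=L^\mu q^\mu+A^\mu g\le H+1 .$$
For one step from $x=(s,o)$, define
$$R'=R+\gamma g(S',o),\qquad U=(\hat L\bar v)(S',o),\qquad Y=R'+\gamma U .$$
Since $g\le a\le1$, we have $R'\in[0,2]$. Also $U\ge0$, $Y\in[0,2H]$, and $\mathbb E_xY=\bar v(x)$.

Set
$$\theta=\lambda\alpha,\qquad b=2\alpha H,\qquad\varphi(y)=\theta^{-1}\log(1+\theta y),\qquad w=\varphi(\bar v)+H(4\theta H+b).$$
On $[0,\infty)$ the function $\varphi$ is concave and increasing, with $0\le\varphi(y)\le y$. Hence $\hat L\varphi(\bar v)\le\varphi(\hat L\bar v)$ and $\gamma\varphi(U)\le\varphi(\gamma U)$. Concavity also gives
$$\varphi(Y)-\varphi(\gamma U)\ge\frac{R'}{1+\theta Y}\ge R'-4\theta H .$$
Combining these inequalities, and using $(1-\gamma)H=1$,
$$\Delta:=R+\gamma(\hat Lw+g+b)(S',o)-w(x)\ \le\ \varphi(Y)-\varphi(\bar v(x)).$$
Therefore
$$-w(x)\le\Delta\le2H,\qquad\mathbb E_xe^{\theta\Delta}\le\frac{\mathbb E_x(1+\theta Y)}{1+\theta\bar v(x)}=1.\tag{6}$$

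**Step 2: excursions.** Start the behavior chain at $x$, compute $\Delta$ from its first step, and define
$$M(x,y)=\nu(x)\,\mathbb E_x\Big[e^{\theta\Delta}\sum_{j=1}^{\tau_x}\mathbf 1\{X_j=y\}\Big].$$
Without the exponential weight, this expression equals $\nu(y)$, by the cycle formula for the stationary law. For $y=x$ the inner sum is one. Since $\theta\le\lambda$ and $w\ge0$, (6) gives
$$e^{-\lambda w(x)}\nu(y)\le M(x,y)\le e^{\lambda b}\nu(y),\qquad M(x,x)\le\nu(x).\tag{7}$$
Separating the term $j=1$ and applying the Markov property to the others,
$$M(x,y')=\nu(x)\,\mathbb E_x\big[e^{\theta\Delta}\mathbf 1\{X_1=y'\}\big]+\sum_{y\ne x}M(x,y)K(y,y').\tag{8}$$

**Step 3: induction.** We claim that for all $t,x,y$,
$$M_t(x,y):=\mathbb E\big[e^{\lambda(z_t(x)-w(x))}\mathbf 1\{X_t=y\}\big]\le M(x,y).$$
For $t=0$ this is the first inequality of (7). Assume it for $t$, and split $M_{t+1}(x,y')$ according to $X_t$.

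If $X_t=y\ne x$, the entry $x$ does not change. By the Markov property, the contribution is at most $M(x,y)K(y,y')$.

For $X_t=x=(s,o)$, let $\rho_x$ denote risk conditional on this event. The induction hypothesis and (7) give
$$\rho_x(z_t(x))\le w(x),\qquad\rho_x(z_t)\le w+b .$$
Given $X_t=x$, the outcome $(R_{t+1},X_{t+1})$ is independent of $z_t$. Fix this outcome, with reward $R$ and state $S'$. Convexity, $\rho_x(0)=0$, and (5) show that the risk of $z_{t+1}(x)$ is at most
$$(1-\alpha)w(x)+\alpha\big(R+\gamma(\hat Lw+b+g)(S',o)\big)=w(x)+\alpha\Delta .$$
This contribution is therefore at most the first term of (8), which proves the claim.

Summing over $y$ and using (7),
$$\rho(z_t)\le w+b\le v+a+4\lambda\alpha H^2+2\alpha H(H+1).$$
This implies the lemma. ∎

*Proof of Theorem 1.* Let $q_t^-$ and $q_t^+$ be the runs of Algorithm 1 on the same data, started from $0$ and from $H$. By monotonicity, $0\le q_t^-\le q_t\le q_t^+\le H$.

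**Fluctuations.** Suppose first that the chain is stationary. Apply Lemma 1 to $q_t^-$, with $G=F$, $\hat L=L$, $g=\beta\kappa/\lambda$ and $a=D/\lambda\le1$. Its hypotheses hold by Proposition 1 and (4).

Next, $z_t=H-q_t^+$ starts at zero and follows the same recursion, with rewards $1-R$ and operator
$$Gz=-F(-z)\le L^\mu z+g^\mu .$$
Convexity of $\rho$ gives (5) with $\mathcal M=\{\mu\}$ and $g=g^\mu$. The lemma applies with $v=H-q^\mu$ and $a=D/\lambda$.

Since $\lambda\ge1$, both $\rho(q_T^--q^*_\beta)$ and $\rho(q^\mu-q_T^+)$ are at most
$$D/\lambda+8\lambda\alpha H^2=D/\lambda+\varepsilon/2 .$$
Now $(D+\ell)/\lambda=\varepsilon/4$. Thus, except with probability $2|\mathcal X|e^{-\ell}$,
$$q_T^-\le q^*_\beta+3\varepsilon/4,\qquad q_T^+\ge q^\mu-3\varepsilon/4.\tag{9}$$
Changing the initial law multiplies this probability by at most $1/\nu_{\min}$. As $|\mathcal X|\le1/\nu_{\min}$, it is then at most $\delta/2$.

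**Forgetting the initialization.** The gap $\|q_t^+-q_t^-\|$ never increases. Suppose it is $\Gamma$ at the start of an interval in which every pair is updated at least $n_0=\lceil1/\alpha\rceil$ times. Each update replaces the gap $d$ at that pair by at most $(1-\alpha)d+\alpha\gamma\Gamma$. At the end of the interval, the gap is therefore at most
$$\gamma\Gamma+e^{-1}(1-\gamma)\Gamma\le e^{-1/(2H)}\Gamma .$$
So $j_0=\lceil2H\log(4H/\varepsilon)\rceil$ such intervals reduce it to at most $\varepsilon/4$.

It remains to choose the length of an interval. For integers $j\ge1$ we have $\tau_x^j\le j\sum_{i=0}^{\tau_x-1}(\tau_x-i)^{j-1}$. The Markov property and induction give $\mathbb E_y\tau_x^j\le j!\,t_{\rm hit}^{j-1}\,\mathbb E_y\tau_x$. Summing the exponential series,
$$\mathbb E_ye^{\tau_x/(2t_{\rm hit})}\le\exp\big(\mathbb E_y\tau_x/t_{\rm hit}\big).$$
The time needed for $n_0$ visits to $x$ is one hitting time plus $n_0-1$ independent return times of mean $1/\nu(x)$. It exceeds $u$ with probability at most
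$$\exp\Big(1+\frac{n_0}{\nu_{\min}t_{\rm hit}}-\frac u{2t_{\rm hit}}\Big).$$
Take
$$u=\Big\lceil\frac{2n_0}{\nu_{\min}}+2t_{\rm hit}\Big(1+\log\frac{2|\mathcal X|j_0}{\delta}\Big)\Big\rceil .$$
With probability at least $1-\delta/2$, each of $j_0$ consecutive intervals of length $u$ contains $n_0$ visits to every pair.

The assumption on $T$ ensures $T>j_0u$. On this event $q_T^+-q_T^-\le\varepsilon/4$, and (9) gives the theorem. ∎

## Appendix C. Proof of Theorem 2

Label the options $\pm1$ and put $p=1/(2H)$. For every $\beta$ we have $q^*_\beta(s,o)=v(s)$, where $v(1)-v(0)=H/(1+\gamma)$. Put $n=\min\{\beta H,\varepsilon/\eta\}$.

**Reduction to the step size.** Let $q_t^\pm$ be as in Appendix B. The smallest entry of $q_t^+-q_t^-$ is multiplied by at least $1-\alpha/H$ at each step. Hence
$$H(1-\alpha/H)^T\le2\varepsilon\le H/2,$$
which gives $T\ge H/(3\alpha)$. It suffices to prove
$$\alpha\le\frac{C\varepsilon^2}{H^2\max\{1,n\}}.\tag{10}$$

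**A stationary run.** Extend the stationary behavior to all integer times, and start runs from zero at earlier and earlier times. By monotonicity they increase to a limit $q_t$. This limit depends only on the past, is jointly stationary with the behavior, and obeys the update.

It lies between the runs started from $0$ and from $H$ at time $t-T$. So $e_t=q_t-q^*_\beta$ satisfies $\mathbb E\|e_t\|\le2\varepsilon$.

Write the temporal difference error as $\delta_t^*+d_t$, where
$$\delta_t^*=S_t+\gamma v(S_{t+1})-v(S_t),\qquad d_t=\gamma(Fe_t)(S_{t+1},O_t)-e_t(X_t).$$
Define
$$\pi_t=\beta\big(q_t(S_t,-O_t)-q_t(S_t,O_t)-\eta\big)^+ .$$
Let $B_t$ indicate a flip at step $t$. It has mean $p$ and is independent of the past.

If $B_t=0$, then $d_t=\gamma\pi_t-e_t(X_t)/H$. If $B_t=1$, then $|d_t-\gamma\pi_t|\le4\|e_t\|$. Thus $\mathbb E|d_t-\gamma\pi_t|\le6\varepsilon/H$.

The stationary process $\sum_xq_t(x)$ has increments $\alpha(\delta_t^*+d_t)$, and $\mathbb E\delta_t^*=0$. Therefore $\mathbb Ed_t=0$. Since $\pi_t\ge0$ and $\gamma\ge1/2$,
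$$\mathbb E\pi_t\le12\varepsilon/H,\qquad\mathbb E|d_t|\le12\varepsilon/H.\tag{11}$$

**Noise separates the options.** Let $Z_t=q_t(1,+1)-q_t(1,-1)$. When $S_t=1$ we have $\delta_t^*=\frac{\gamma H}{1+\gamma}(p-B_t)$. For an integer $W\ge H$, it follows that
$$Z_W-Z_0=\frac{\alpha\gamma H}{1+\gamma}\,\Xi_W+\alpha\sum_{t=0}^{W-1}O_tS_td_t,\qquad\Xi_W=\sum_{t=0}^{W-1}O_tS_t(p-B_t).$$
The martingale $\Xi$ has $\mathbb E\Xi_W^2=Wp(1-p)/2$.

For martingale differences $\xi_t$, Rosenthal's inequality (Burkholder 1973) states that
$$\mathbb E\Big(\sum_t\xi_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[\xi_t^2\mid\text{past}]\Big)^2+C\sum_t\mathbb E\xi_t^4 .$$
As $Wp\ge1/2$, this gives $\mathbb E\Xi_W^4\le C(Wp)^2$. By Hölder's inequality,
$$\mathbb E|\Xi_W|\ge\frac{(\mathbb E\Xi_W^2)^{3/2}}{(\mathbb E\Xi_W^4)^{1/2}}\ge c\sqrt{W/H}.$$
Using stationarity and (11),
$$c\,\alpha\sqrt{HW}\le2\,\mathbb E|Z_0|+12\alpha W\varepsilon/H.\tag{12}$$

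Take $W=\lceil H/\alpha\rceil$ and use $\mathbb E|Z_0|\le4\varepsilon$. This gives $\alpha\le C\varepsilon^2/H^2$, which proves (10) when $n\le1$.

**Accuracy forces the options together.** Now let $n>1$, so that $\beta>0$. Since $n\le H$, we have $\alpha n\le C\varepsilon^2$, which is at most one for small $\varepsilon$.

Let $j=\lceil H\rceil$, and let $o$ minimize $q_0(1,\cdot)$ in the stationary run. The state and option chains are independent. Given the past at time $0$, the event $X_j=(1,o)$ has probability at least
$$\tfrac14\big(1-(1-2p)^j\big)\big(1-(1-\zeta)^j\big)\ge\tfrac1{11}.$$
On that event, $(|Z_0|-\eta)^+\le\pi_j/\beta+|Z_j-Z_0|$.

Since $\mathbb E|\delta_t^*|\le1$, we also have $\mathbb E|Z_j-Z_0|\le C\alpha H$. With (11),
$$\mathbb E|Z_0|\le\eta+C\Big(\frac\varepsilon{\beta H}+\alpha H\Big)\le C\Big(\frac\varepsilon n+\alpha H\Big).$$
Apply (12) with $W=\lceil H/(\alpha n)\rceil\ge H$:
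$$cH\sqrt{\alpha/n}\le C\varepsilon/n+C\alpha H .$$
Here $\alpha H=H\sqrt{\alpha/n}\cdot\sqrt{\alpha n}$ and $\sqrt{\alpha n}\le C\varepsilon$. For $\varepsilon$ below an absolute constant, the last term is absorbed into the left side. This proves (10). ∎

## Appendix D. Proof of Theorem 3

If $D>n/24$, the bound exceeds one. Otherwise $\theta=\lambda/n\le1/12$. Put $a=6\theta$ and $\psi(y)=y+ay^2$. On $[0,1]$ this function is convex, with $1\le\psi'\le1+2a\le2$.

**A bound for averages.** Let $Y_1,\dots,Y_n\in[0,1]$ be i.i.d., with variance $\sigma^2$ and average $\bar Y$. We claim that
$$\rho(\psi(\bar Y))\le\mathbb E\psi(Y_1).\tag{13}$$
The variable $Z=\psi((Y_1+Y_2)/2)$ satisfies
$$\mathbb EZ=\mathbb E\psi(Y_1)-a\sigma^2/2,\qquad\operatorname{Var}Z\le2\sigma^2,\qquad|Z-\mathbb EZ|\le2 .$$
Since $e^y\le1+y+\frac34y^2$ for $y\le1$,
$$\log\mathbb Ee^{2\theta Z}\le2\theta\,\mathbb EZ+6\theta^2\sigma^2=2\theta\,\mathbb E\psi(Y_1).$$
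By convexity, $\psi(\bar Y)$ is at most the average of $n/2$ independent copies of $Z$. This proves (13).

**The estimate does not overrate $\hat\mu$.** By backward induction, $\hat q(s,o)$ and $(F\hat q)(s,o)$ lie between zero and the largest possible total reward from $s$. In particular, $R+(F\hat q)(S',o)\in[0,1]$.

Define $e=\psi(\hat q)-(1+2a)q^{\hat\mu}$. We have $F\hat q=L^{\hat\mu}\hat q-g^{\hat\mu}$. Using $\psi'\ge1$ and convexity,
$$\psi(F\hat q)-(1+2a)L^{\hat\mu}q^{\hat\mu}\le L^{\hat\mu}e-g^{\hat\mu}\le Fe.\tag{14}$$

Fix $x=(s,o)$ and condition on the samples in all later layers. This fixes $q^{\hat\mu}(x)$, and makes $\hat q(x)$ an average of i.i.d. copies of $R+(F\hat q)(S',o)$.

Apply (13), then the inequality $\psi(R+y)\le(1+2a)R+\psi(y)$, and then (14). The conditional risk of $e(x)$ is at most $(PFe)(x)$. The tower property, convexity and Proposition 1 now give
$$\rho(e)\le\rho(PFe)\le Ph,\qquad\text{where } h=L\rho(e)+\beta\kappa/\lambda .$$
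Thus $h\le\beta\kappa/\lambda+LPh$. With equality, this is the dynamic programming equation for the largest expected total of the charge $\beta\kappa/\lambda$. Backward induction therefore gives $\mathbb Eh(X_0)\le\kappa N/\lambda\le D/\lambda$.

Put $\hat J=\mathbb E(F\hat q)(X_0)$, averaging over both the data and $X_0$. Use (14), together with $\psi(y)\ge y$ and $\mathbb EFe\le\rho(Fe)\le h$. Since $J\le1$,
$$\hat J\le\mathbb EJ(\hat\mu)+2a+D/\lambda .$$

**The estimate does not underrate $\mu$.** Samples in different layers are independent, so
$$\mathbb E\hat q=r+P\,\mathbb EF\hat q,\qquad\mathbb EF\hat q\ge L^\mu\,\mathbb E\hat q-g^\mu .$$
Backward induction and (4) give
$$\hat J\ge J(\mu)-\mathbb E(A^\mu g^\mu)(X_0)\ge J(\mu)-D/\lambda .$$

Combining the two bounds,
$$J(\mu)-\mathbb EJ(\hat\mu)\le\frac{2D}\lambda+\frac{12\lambda}n=2\sqrt{24D/n}\le10\sqrt{D/n}.\qquad∎$$

## Appendix E. Proof of Theorem 4

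**The instances.** Put $p=1/(2H)$ and $\xi=90\varepsilon\le1/2$. There are $S$ lanes, each with one live state per layer. Each layer also has a dead state, from which no further reward is possible. The initial lane is uniform.

Split the layers into $k+1$ consecutive blocks, each of length at most $2H/(k+1)$. A *cell* is a lane together with a block. Each cell has one good option, drawn uniformly and independently.

At a live state, the agent receives reward one and moves to the dead state with probability $p(1+\xi)$ under the good option, and with probability $p$ under any other. Otherwise it receives zero and continues along its lane.

For any policy, simulate its choices and terminations along the live states of a uniformly chosen lane. Let $G$ be the fraction of the $H$ steps on which it runs a good option. Then
$$1-J=A\,\mathbb Ee^{-aG},\qquad A=(1-p)^H\ge\frac12,\qquad a=H\log\frac{1-p}{1-p-p\xi}\in\Big[\frac\xi2,\,2\xi\Big].\tag{15}$$

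**The comparator.** Let $\mu$ choose the current good option at every termination. It switches at most $k$ times after its first choice, and it is optimal when $\beta=1$.

If $k=0$, then $G=1$. Otherwise each new block costs at most $1/\beta$ wrong steps in expectation. In either case $\mathbb E(1-G)\le1/16$. By convexity and $a\le1$,
$$1-J(\mu)\le Ae^{-a}\Big(1+\frac{e^a-1}{16}\Big)\le Ae^{-a}(1+a/8).\tag{16}$$

**The learner.** Suppose it makes at most $T=SmH(k+1)/(1024\xi^2)$ queries, and put
$$n_0=\frac{16T}{S(k+1)}=\frac{mH}{64\xi^2}.$$
Weight each cell by its length divided by $SH$. The weights sum to one, and each is at most $2/(S(k+1))$. The cells that receive more than $n_0$ queries therefore have total weight at most $1/8$.

Fix a cell and the good options of all other cells. Modify the learner so that it stops, and outputs a fixed policy, instead of exceeding $n_0$ queries in this cell.

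Let $n_i$ be its number of queries to option $i$ in the cell. Let $f_i$ be the expected fraction of the cell's steps on which its output runs $i$, in the simulation along that lane. The numbers $f_i$ depend only on the output, and they sum to one.

Write $\mathbb E_i$ for expectation when option $i$ is good in this cell, and $\mathbb E_0$ when none is. The relative entropy of Bernoulli($p$) with respect to Bernoulli($p(1+\xi)$) is at most $2\xi^2/H$. The chain rule and Pinsker's inequality give
$$\mathbb E_if_i\le\mathbb E_0f_i+\sqrt{\xi^2\,\mathbb E_0n_i/H}.$$
Averaging over $i$, and using $\sum_in_i\le n_0$,
$$\frac1m\sum_i\mathbb E_if_i\le\frac1m+\sqrt{\frac{\xi^2n_0}{mH}}\le\frac58 .$$

The original learner agrees with the modified one unless it exceeds $n_0$ queries in the cell. Summing over cells with their weights, and averaging over instances, its output satisfies $\mathbb EG\le5/8+1/8=3/4$.

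By (15) and Jensen's inequality, its average value obeys
$$1-\mathbb EJ(\hat\mu)\ge Ae^{-3a/4}\ge Ae^{-a}(1+a/4).$$
Subtracting (16), the average loss is at least
$$\frac{Ae^{-a}a}{8}\ge\frac{\xi}{32e}>\varepsilon .$$
Some instance attains at least this average. ∎
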